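\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[lemma]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\CC}{\mathbb C}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathfrak i}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[RIP without chaining]{Restricted isometry property of group structured measurements: A short proof without chaining}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Junge and Lee proved that $m$ random time-frequency shifts of a window $\eta$ have the restricted isometry property (RIP) on $r$-sparse vectors, with distortion $\delta$, once $m$ exceeds a multiple of $\delta^{-2}(q')^3(1+\ln m)^3r^{1-2/q'}\|\eta\|_{q'}^2$ for some $q'>2$. We give a short proof that needs neither chaining nor entropy numbers. A perceptron argument shows that the set of large measurements of a vector has a short description, and the contraction principle is then applied on each set so described. The same proof lowers the factor $(q')^3(1+\ln m)^3$ to $q'(1+\ln m)$.
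\end{abstract}

\maketitle

\section{Introduction}

A measurement operator has the \emph{restricted isometry property} (RIP) if it nearly preserves the Euclidean length of every sparse vector. For structured random operators the standard route to the RIP is the chaining method of Rudelson and Vershynin \cite{RV}. Junge and Lee extended this method to sparsity models defined by Banach spaces \cite{JL1}, and then showed that the space can be tuned to the measurement instrument \cite{JL2}. We give an elementary proof of the leading result of the latter paper, \cite[Theorem~1.1]{JL2}, in a stronger form.

\subsection{RIP for shifts and modulations of a window}

For $\eta\in\CC^N$ and $k,l\in\Z_N$ put
\[
\eta_{kl}(j)=e^{2\pi\ii lj/N}\eta_{j-k},\qquad j\in\Z_N .
\]

\begin{theorem}\label{main}
Let $2\le q'<\infty$, $1\le r\le N$, $\delta>0$ and $0<\zeta<1$. Let $\|\eta\|_2=\sqrt N$, and let $(k_i,l_i)$, $1\le i\le m$, be independent and uniform on $\Z_N\times\Z_N$. With probability at least $1-\zeta$, every $x\in\CC^N$ with $\|x\|_0\le r$ satisfies
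\[
\Big|\frac1m\sum_{i=1}^m|(\eta_{k_il_i},x)|^2-\|x\|_2^2\Big|\le\max(\delta,\delta^2)\,\|x\|_2^2 ,
\]
provided that, for a numerical constant $c$,
\begin{equation}\label{count}
m\ge c\,\delta^{-2}\,r^{1-2/q'}\|\eta\|_{q'}^2\,\big[q'(1+\ln m)+\ln(\zeta^{-1})\big].
\end{equation}
\end{theorem}

In \cite[Theorem~1.1]{JL2} the square bracket is replaced by $(q')^3(1+\ln m)^3$, and the distortion is $\delta$ with high probability. The range $\delta\le1$ is implicit there, since the underlying result of \cite{JL1} also gives $\max(\delta,\delta^2)$. We recover that statement by taking $\zeta=\exp(-(q')^3(1+\ln m)^3)$. Its optimized form, with the condition
\[
m\ge c\,\delta^{-2}(1+\ln m)^3\,\mathrm{sp}_\eta(r),\qquad
\mathrm{sp}_\eta(r)=\inf_{2<q'\le\infty}(q')^3r^{1-2/q'}\|\eta\|_{q'}^2 ,
\]
follows by fixing an exponent that attains the infimum within a factor of two. The value $q'=\infty$ makes the bound infinite and so adds nothing. Remark~\ref{flat} gives a finite bound in terms of $\|\eta\|_\infty$.

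\subsection{A deviation inequality for spaces with smooth dual}

Let $X$ be a finite dimensional real normed space and let $\kappa\ge1$. We call $X^*$ \emph{$\kappa$-smooth} if there is a map $J:X^*\to X$ such that
\begin{equation}\label{smooth}
\|z+h\|_{X^*}^2\le\|z\|_{X^*}^2+2\ip{h}{Jz}+\kappa\|h\|_{X^*}^2\qquad\text{for all }z,h\in X^* .
\end{equation}
Taylor's formula shows that $\ell_{q'}^N$ is $(q'-1)$-smooth (Lemma~\ref{lp}). This is the only geometry we need. Theorem~\ref{main} comes from the following inequality, which involves neither sparsity nor a distortion parameter.

\begin{theorem}\label{dev}
Let $X^*$ be $\kappa$-smooth and $0<\zeta<1$. Let $a_1,\dots,a_m$ be independent copies of a random vector $a\in X^*$ with $\|a\|_{X^*}\le1$. With probability at least $1-\zeta$, every $x\in X$ satisfies
\[
\Big|\Big(\frac1m\sum_{i=1}^m\ip{a_i}{x}^2\Big)^{1/2}-\big(\E\ip{a}{x}^2\big)^{1/2}\Big|
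\le250\sqrt{\frac{\kappa(1+\ln m)+\ln(\zeta^{-1})}{m}}\;\|x\|_X .
\]
\end{theorem}

After symmetrization, the task is to bound $\sum_i\eps_iu_i^2$ uniformly in $x$, where $u_i=\ip{a_i}{x}$ and the $\eps_i$ are random signs. We cut the square function into dyadic layers. The layer at height $\tau$ is $O(\tau)$-Lipschitz and involves only indices with $|u_i|>\tau$, of which there are at most $\|u\|_2^2/\tau^2$. If this index set were fixed, the contraction principle would bound the layer by a multiple of $\tau\cdot\sqrt\kappa\,\|u\|_2/\tau=\sqrt\kappa\,\|u\|_2$. The set does depend on $x$, but it can be chosen from a list short enough for a union bound.

Earlier proofs use more. The one in \cite{JL1,JL2} combines Dudley's integral, the generic chaining tail bound of Dirksen \cite{Dir}, and estimates for entropy numbers of operators into $\ell_\infty^m$. Gu\'edon, Mendelson, Pajor and Tomczak-Jaegermann \cite[Theorem~1]{GMPT}, extending an inequality of Rudelson \cite{Rud}, bound the same sum by majorizing measures. Their estimate leads to the factor $(q')^5\ln m$. The entropy estimates can be made elementary, since Zhang \cite{Zha} derived covering numbers from mistake bounds for the $p$-norm perceptron of \cite{GLS}. A chaining argument is then still required.

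The closest work is that of Burstein, Iosevich and Krause \cite{BIK1,BIK2,BIK3}. They run one descent through all amplitude levels without restarting, charge every correction to a single potential, and take a weighted union bound over the records of corrections. We use these ideas, and Lemma~\ref{words} is a version of their estimate. Sorting measurements by amplitude appears earlier in the work of Bourgain \cite{Bou} and of Haviv and Regev \cite{HR}.

In \cite{BIK2}, which treats flat unitary matrices, a record must reproduce the \emph{values} $u_i^2$ to relative accuracy $\delta$. This requires a fine grid of thresholds, a reconstruction step and control of the rounding errors. It yields $\delta^{-5}$ where Theorem~\ref{main} needs $\delta^{-2}$; the authors remark that further work gives $\delta^{-2}\ln(2/\delta)$. Our contribution is to use the record only to \emph{locate} the large measurements, and to leave their values to the contraction principle. Dyadic thresholds then suffice, nothing is rounded, and the dependence $\delta^{-2}$ is automatic.

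\subsection{Organization}

Section~\ref{sec:dev} proves Theorem~\ref{dev}, and Section~\ref{sec:rip} deduces Theorem~\ref{main}. Section~\ref{sec:other}, which is not needed for either proof, records two consequences for other models in \cite{JL2}.

\subsection{Notation}

We write $K$ for the unit ball of $X$ and $\ip{\cdot}{\cdot}$ for the real pairing of $X^*$ with $X$. On $\CC^N$ we put $(a,x)=\sum_j\overline{a(j)}\,x(j)$, and $\|x\|_0$ is the size of the support of $x$. Exponents $q,q'$ satisfy $1/q+1/q'=1$. The $\eps_i$ are independent uniform signs, independent of all other variables. The letter $c$ stands for a numerical constant, not always the same.

\section{Level sets and the contraction principle}\label{sec:dev}

Throughout this section $X^*$ is $\kappa$-smooth. The main step concerns deterministic vectors.

\begin{prop}\label{signs}
Fix $a_1,\dots,a_m\in X^*$ of norm at most one. Let $t>0$ and $D=85\sqrt{\kappa\ln(6m)+t}$. With probability at least $1-e^{-t}$,
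\[
\sum_{i=1}^m\eps_i\ip{a_i}{x}^2\le D\Big(\sum_{i=1}^m\ip{a_i}{x}^2\Big)^{1/2}\qquad\text{for all }x\in K .
\]
\end{prop}

We use two textbook facts about random signs. They are the only results quoted in the proofs of Theorems~\ref{main} and~\ref{dev}.
\begin{enumerate}
\item[(C)] \emph{Contraction} \cite[Theorem~11.6]{BLM}. If $T\subset\R^n$ is nonempty and bounded, and $\phi:\R\to\R$ is $\lambda$-Lipschitz with $\phi(0)=0$, then
\[
\E\sup_{u\in T}\sum_i\eps_i\phi(u_i)\le\lambda\,\E\sup_{u\in T}\sum_i\eps_iu_i .
\]
\item[(B)] \emph{Bounded differences} \cite[Theorem~6.2]{BLM}. If $F=F(\eps_1,\dots,\eps_n)$ changes by at most $b$ when one sign is flipped, then $\Pb\big(F>\E F+b\sqrt{nt/2}\,\big)\le e^{-t}$ for all $t>0$.
\end{enumerate}

\subsection{Short descriptions of level sets}

Consider words in the $2m+1$ letters $0,\pm1,\dots,\pm m$. A word is read as a list of instructions for a pair $(z,\tau)\in X^*\times(0,1]$, which starts at $(0,1)$. The letter $0$ halves $\tau$, and the letter $\pm i$ adds $\pm\tau a_i/\kappa$ to $z$. Let $(z_w,\tau_w)$ be the pair produced by the word $w$, let $|w|$ be the length of $w$, and put
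\[
I_w=\{i:|\ip{a_i}{Jz_w}|>2\tau_w\}.
\]

\begin{lemma}\label{words}
For every $x\in K$ there are nonempty words $w_1,w_2,\dots$ with $\tau_{w_j}=2^{-j}$ such that $\sum_{j\ge1}4^{-j}|w_j|\le2\kappa$ and
\begin{equation}\label{sandwich}
\{i:|\ip{a_i}{x}|>3\cdot2^{-j}\}\subset I_{w_j}\subset\{i:|\ip{a_i}{x}|>2^{-j}\}.
\end{equation}
\end{lemma}

\begin{proof}
Start with the empty word and extend it in stages $j=1,2,\dots$. At stage $j$, first append the letter $0$, so that $\tau=2^{-j}$. Then, as long as the current $z$ satisfies $\pm\ip{a_i}{x-Jz}>\tau$ for some index and sign, append the corresponding letter $\pm i$.

The quantity $2\ip{z}{x}-\|z\|_{X^*}^2$ starts at $0$ and never exceeds $\|x\|_X^2\le1$. By \eqref{smooth} with $h=\pm\tau a_i/\kappa$, each nonzero letter increases it by at least
\[
2\ip{h}{x-Jz}-\kappa\|h\|_{X^*}^2\ge\tau^2/\kappa .
\]
So every stage ends, and the numbers $n_j$ of nonzero letters appended at stage $j$ satisfy $\sum_j4^{-j}n_j\le\kappa$.

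Let $w_j$ be the word at the end of stage $j$. Then $|\ip{a_i}{x-Jz_{w_j}}|\le2^{-j}$ for all $i$, which gives \eqref{sandwich}. Since $|w_j|=\sum_{l\le j}(n_l+1)$,
\[
\sum_{j\ge1}4^{-j}|w_j|=\frac43\sum_{l\ge1}4^{-l}(n_l+1)\le\frac43\Big(\kappa+\frac13\Big)\le2\kappa .\qedhere
\]
\end{proof}

\subsection{Contraction on each level set}

\begin{proof}[Proof of Proposition~\ref{signs}]
The function
\[
\phi_\tau(v)=\min(v^2,36\tau^2)-\min(v^2,9\tau^2)
\]
vanishes for $|v|\le3\tau$, takes values in $[0,27\tau^2]$, and is $12\tau$-Lipschitz. For every nonempty word $w$ put
\[
F_w=\sup_{y\in K}\sum_{i\in I_w}\eps_i\phi_{\tau_w}(\ip{a_i}{y}),\qquad t_w=t+|w|\ln(6m).
\]
Apply \eqref{smooth} to the partial sums of $\sum_{i\in I_w}\eps_ia_i$. The linear terms have mean zero, so $\E\|\sum_{i\in I_w}\eps_ia_i\|_{X^*}^2\le\kappa|I_w|$. By (C), it follows that $\E F_w\le12\tau_w\sqrt{\kappa|I_w|}$. By (B) with $n=|I_w|$ and $b=54\tau_w^2$, the bound
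\begin{equation}\label{Fw}
F_w\le12\tau_w\sqrt{\kappa|I_w|}+54\tau_w^2\sqrt{|I_w|t_w/2}
\le41\,\big(\tau_w^2|I_w|\big)^{1/2}\big(\kappa+\tau_w^2t_w\big)^{1/2}
\end{equation}
fails with probability at most $e^{-t_w}$. As
\[
\sum_we^{-t_w}=e^{-t}\sum_{n\ge1}\Big(\frac{2m+1}{6m}\Big)^n\le e^{-t},
\]
it holds for all nonempty words at once with probability at least $1-e^{-t}$. We work on this event.

Let $x\in K$, put $u_i=\ip{a_i}{x}$, and take the words $w_j$ from Lemma~\ref{words}. Let $L=\lceil\log_4m\rceil\le\ln(6m)$. Since $|u_i|\le1$,
\[
u_i^2=\sum_{j=1}^L\phi_{2^{-j}}(u_i)+\min(u_i^2,9\cdot4^{-L}).
\]
The last term is at most $3|u_i|/\sqrt m$, so its sum over $i$ is at most $3\|u\|_2$. By the first inclusion in \eqref{sandwich}, $\phi_{2^{-j}}(u_i)=0$ for $i\notin I_{w_j}$. Hence
\[
\sum_{i=1}^m\eps_iu_i^2\le3\|u\|_2+\sum_{j=1}^LF_{w_j}.
\]
The second inclusion and the bound on the lengths give, respectively,
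\begin{align*}
\sum_{j=1}^L4^{-j}|I_{w_j}|&\le\sum_{i=1}^m\ \sum_{j:\,2^{-j}<|u_i|}4^{-j}\le\frac43\|u\|_2^2 ,\\
\sum_{j=1}^L\big(\kappa+4^{-j}t_{w_j}\big)&\le\kappa L+t+2\kappa\ln(6m)\le3\big(\kappa\ln(6m)+t\big).
\end{align*}
By \eqref{Fw} and the Cauchy--Schwarz inequality,
\[
\sum_{j=1}^LF_{w_j}\le82\sqrt{\kappa\ln(6m)+t}\;\|u\|_2 .
\]
Adding $3\|u\|_2$ gives at most $D\|u\|_2$.
\end{proof}

\subsection{Removing the signs}

The remaining step is the classical comparison with a second sample \cite{VC}.

\begin{proof}[Proof of Theorem~\ref{dev}]
Let $t=\ln(6/\zeta)$, let $D$ be as in Proposition~\ref{signs}, and let $(a_i')$ be an independent copy of $(a_i)$. Define nonnegative functions of $x\in K$ by
\[
U^2=\sum_{i=1}^m\ip{a_i}{x}^2,\qquad V^2=\sum_{i=1}^m\ip{a_i'}{x}^2,\qquad W^2=m\,\E\ip{a}{x}^2 .
\]
Condition on both samples, and apply Proposition~\ref{signs} to $(a_i)$ with signs $\eps_i$ and to $(a_i')$ with signs $-\eps_i$. With probability at least $1-2e^{-t}$,
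\[
\sum_{i=1}^m\eps_i\big(\ip{a_i}{x}^2-\ip{a_i'}{x}^2\big)\le\sqrt2D\sqrt{U^2+V^2}\qquad\text{for all }x\in K .
\]
Exchanging $a_i$ with $a_i'$ changes neither the joint law nor $U^2+V^2$. So this event has the same probability when all the signs are set to $+1$. It then implies $U^2-V^2\le\sqrt2D(U+V)$, and hence $U-V\le\sqrt2D$ on $K$. By symmetry,
\[
\Pb\Big(\sup_K|U-V|>\sqrt2D\Big)\le4e^{-t}.
\]

For fixed $x\in K$ we have $\E(V^2-W^2)^2\le m\,\E\ip{a}{x}^4\le W^2$. Since $|V^2-W^2|\ge W|V-W|$, this gives $\E(V-W)^2\le1$. (If $W=0$, then $V=0$ almost surely.) Thus $|V-W|\le2$ with probability at least $3/4$.

Now fix a first sample for which $|U-W|>\sqrt2D+2$ at some $x\in K$. At that point, $|U-V|>\sqrt2D$ with probability at least $3/4$ over the second sample. By Fubini's theorem,
\[
\Pb\Big(\sup_K|U-W|>\sqrt2D+2\Big)\le\frac43\cdot4e^{-t}\le\zeta .
\]
Finally, $\sqrt2D+2\le123\sqrt{\kappa\ln(6m)+t}$ and $\kappa\ln(6m)+t\le4[\kappa(1+\ln m)+\ln(\zeta^{-1})]$. Divide by $\sqrt m$ and use homogeneity in $x$.
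\end{proof}

\section{RIP for group structured measurements}\label{sec:rip}

Let $X$ now be $\CC^N$ with a complex norm. We regard it as a real space and identify $X^*$ with $\CC^N$ through $\ip{a}{x}=\operatorname{Re}(a,x)$. In particular, $(\ell_q^N)^*=\ell_{q'}^N$.

\begin{cor}\label{iso}
Let $X^*$ be $\kappa$-smooth, $s,\delta>0$ and $0<\zeta<1$. Let $a_1,\dots,a_m$ be independent copies of a random vector $a$ with $\|a\|_{X^*}\le M$ and $\E|(a,x)|^2=\|x\|_2^2$ for all $x$. Put $Ax=m^{-1/2}\big((a_i,x)\big)_{i\le m}$. With probability at least $1-\zeta$,
\begin{equation}\label{additive}
\big|\|Ax\|_2-\|x\|_2\big|\le\frac{\delta}{3\sqrt s}\,\|x\|_X\qquad\text{for all }x\in\CC^N,
\end{equation}
provided that $m\ge c\,\delta^{-2}sM^2[\kappa(1+\ln m)+\ln(\zeta^{-1})]$.
\end{cor}

\begin{proof}
We have $|(a,x)|^2=\ip{a}{x}^2+\ip{a}{\ii x}^2$. Apply Theorem~\ref{dev} to $a/M$, and combine its bounds at $x$ and $\ii x$ by the triangle inequality in $\R^2$. This gives \eqref{additive} with $c=18\cdot250^2$.
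\end{proof}

The next lemma is classical.

\begin{lemma}\label{lp}
For $2\le p<\infty$ the space $\ell_p^N$ is $(p-1)$-smooth.
\end{lemma}

\begin{proof}
Let $2Jz$ be the gradient of $\|\cdot\|_p^2$ at $z$, and let $f(t)=\|z+th\|_p^2$ for $t\in\R$. By Taylor's formula it suffices to show $f''\le2(p-1)\|h\|_p^2$. If $z+t_0h=0$ for some $t_0$, then $f(t)=(t-t_0)^2\|h\|_p^2$ and this is clear. Otherwise $S(t)=\sum_j|z_j+th_j|^p$ is positive and of class $C^2$. By H\"older's inequality,
\[
S''\le p(p-1)\sum_j|z_j+th_j|^{p-2}|h_j|^2\le p(p-1)S^{1-2/p}\|h\|_p^2 .
\]
Since $f=S^{2/p}$ and $2/p\le1$, we get $f''\le\frac2pS^{2/p-1}S''\le2(p-1)\|h\|_p^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $a=\eta_{kl}$ with $(k,l)$ uniform. Then $\|a\|_{q'}=\|\eta\|_{q'}$, and Parseval's identity in the variable $l$ gives
\[
\E|(a,x)|^2=\frac1N\sum_{k}\sum_j|\eta_{j-k}|^2|x_j|^2=\|x\|_2^2 .
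\]
By \eqref{count} and Lemma~\ref{lp}, Corollary~\ref{iso} applies with $X=\ell_q^N$, $\kappa=q'-1$, $M=\|\eta\|_{q'}$ and $s=r^{1-2/q'}$. If $\|x\|_0\le r$, then $\|x\|_q\le\sqrt s\,\|x\|_2$ by H\"older's inequality. So \eqref{additive} yields
\[
\big|\|Ax\|_2^2-\|x\|_2^2\big|\le\frac\delta3\Big(2+\frac\delta3\Big)\|x\|_2^2\le\max(\delta,\delta^2)\|x\|_2^2 .\qedhere
\]
\end{proof}

\begin{rem}\label{flat}
For $q'=2\ln(eN/r)$ we have $r^{1-2/q'}\|\eta\|_{q'}^2\le e\,r\|\eta\|_\infty^2$. It is therefore enough that
\[
m\ge c\,\delta^{-2}r\|\eta\|_\infty^2\big[\ln(eN/r)(1+\ln m)+\ln(\zeta^{-1})\big].
\]
For the constant window the measurements are Fourier coefficients sampled with replacement. For comparison, \cite[Theorem~1.6]{BIK2} samples without replacement and requires a number of rows of order $\delta^{-5}r\ln(2eN/r)\ln(2r/\delta)$.
\end{rem}

\begin{rem}
The remaining factor $\ln m$ in \eqref{count} cannot be dropped. For $\eta=(\sqrt N,0,\dots,0)$ we have $\|\eta\|_{q'}^2=N$, and each measurement reads one random coordinate. The RIP with $r=1$ and $\delta<1$ forces every coordinate to be read, which takes about $N\ln N$ measurements.
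\end{rem}

\section{Other sparsity models}\label{sec:other}

The framework of \cite{JL1} also allows vector valued measurements and duals that merely have type~2. Theorem~\ref{main} needs neither, and we do not treat them. Corollary~\ref{iso} does apply directly to two further topics of \cite{JL2}.

\subsection{Low-rank matrices}

For the Schatten norms with $2\le p<\infty$, the inequality of Ball, Carlen and Lieb \cite{BCL} gives
\[
\|z+h\|_{S_p}^2+\|z-h\|_{S_p}^2\le2\|z\|_{S_p}^2+2(p-1)\|h\|_{S_p}^2 .
\]
If $2Jz$ is a subgradient of $\|\cdot\|_{S_p}^2$ at $z$, then $\|z-h\|_{S_p}^2\ge\|z\|_{S_p}^2-2\ip{h}{Jz}$. Subtracting gives \eqref{smooth} with $\kappa=2(p-1)$.

Let $a$ be a random matrix with $\|a\|_{S_{q'}}\le M$ and $\E|\mathrm{tr}(a^*x)|^2=\|x\|_{S_2}^2$ for all $x$. By Corollary~\ref{iso}, its independent copies have the RIP on $\{x:\|x\|_{S_q}\le\sqrt s\,\|x\|_{S_2}\}$, with distortion $\delta\le1$ and probability at least $1-\zeta$, once
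\[
m\ge c\,\delta^{-2}sM^2\big[q'(1+\ln m)+\ln(\zeta^{-1})\big].
\]
Matrices of rank $r$ are covered by $s=r^{1-2/q'}$. This sharpens \cite[Proposition~2.3 and Corollary~2.4]{JL2}.

\subsection{Distances between sparse vectors}

Inequality \eqref{additive} holds on the whole space, so it can be applied to a difference. If $\|x\|_X\le\sqrt s\,\|x\|_2$ and $\|y\|_X\le\sqrt s\,\|y\|_2$, it gives
\[
\big|\|Ax-Ay\|_2-\|x-y\|_2\big|\le\frac\delta3\big(\|x\|_2+\|y\|_2\big).
\]
Thus, when the dual is smooth, distances are controlled without the multiresolution argument of \cite[Section~3]{JL2}.

\end{document}
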